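\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{itheorem}{Informal Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf TD Learning on Queueing Networks:\\ Sharp Error Bounds from a General-Purpose Poincar\'e Theorem}
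\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queueing networks are a main reason to study average-reward Temporal Difference (TD) learning on infinite state spaces. Haque and Maguluri \cite{HM} proved finite-time convergence of linear TD$(\lambda)$ in this setting. Their guarantee that the limit approximates the value function assumes a mixing condition, which they relate to the underlying chain only in the reversible case. We remove this assumption for networks under MaxWeight-type policies, which are in general non-reversible and have no explicit stationary distribution. At distance $\epsilon$ from capacity, the worst-case ratio of the TD$(\lambda)$ error to the best error allowed by the features is $\Theta(1+\sqrt{1-\lambda}/\epsilon)$. A multi-step TD critic attains a constant ratio and a relative mean square estimation error $\mathcal O(1/(\epsilon^2N))$ from $N$ transitions, which is minimax optimal in $\epsilon$ and $N$. For an arbitrary chain, the ratio is finite if and only if a Poincar\'e inequality holds. Stability does not suffice: the ratio is infinite for a geometrically ergodic variant of join-the-shortest-queue.

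The upper bounds come from a general-purpose theorem. Suppose that two copies of a chain, started at neighboring states and driven by the same noise, stay within a bounded distance. Under a local non-degeneracy condition, the chain then satisfies a Poincar\'e inequality whose constant is determined by the stationary variance of Lipschitz functions. Neither reversibility, monotonicity nor contraction is needed.
\end{abstract}

\section{Introduction}
Scheduling and routing problems are average-cost Markov decision processes with infinitely many states and unbounded costs. An actor-critic method for them needs a critic that evaluates a policy using finitely many features. Murthy et al.\ \cite{Murthy} analyzed the actor, taking an accurate critic as given. Haque and Maguluri \cite{HM} then showed that projected linear TD$(\lambda)$ approaches its fixed point at rate $\mathcal O(1/k)$ in mean square.

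To use this critic on a queueing network, one must know that the fixed point is close to the value function. One must also know how the constants behave near capacity, where control matters most. Both questions lead to the \emph{mixing factor} $\nu_\lambda$ of the multi-step kernel $P^{(\lambda)}$. In \cite[Section 4.2]{HM}, $\nu_\lambda>0$ is an assumption. That paper notes that no relation between $\nu_\lambda$ and the mixing of $P$ is available for general chains, and derives one for reversible chains such as birth-death processes.

Controlled networks are rarely reversible, and their stationary distributions are usually unknown. The standard tool for them is a Lyapunov drift condition. It gives moments and geometric ergodicity, but without reversibility it does not give a spectral gap in $L^2$ \cite{KM}. The approximation guarantee was therefore unavailable for most of the systems that motivated it. This paper proves it, with the exact dependence on the load, for a large class of them.

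\smallskip\noindent\textbf{A Poincar\'e Inequality for Chains with Bounded Sensitivity:} Our main tool is Theorem \ref{thm:main}.
\begin{itheorem}
Consider a stable Markov chain with bounded jumps and non-degenerate noise. Suppose that a unit change in the initial state changes the entire sample path by a bounded amount. Then the chain satisfies a Poincar\'e inequality, and its relaxation time is at most a constant times the stationary variance of the state.
\end{itheorem}
\noindent The theorem turns a second moment bound, which drift arguments supply, into an inequality for all square-integrable functions.

\smallskip\noindent\textbf{Methodological Contribution:} We run the evolving set process of Morris and Peres \cite{MP} simultaneously on a set and on its neighborhood. Bounded sensitivity preserves the margin between the two, and their masses are martingales. Optional stopping then transfers an elementary expansion property of large sets to sets of arbitrarily small mass. For MaxWeight, we obtain bounded sensitivity by observing that the difference of two coupled networks performs perceptron updates.

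\smallskip\noindent\textbf{Approximation Error of TD Learning:} For every irreducible positive recurrent chain, we identify the worst-case approximation ratio $\kappa_\lambda$ of TD$(\lambda)$ and show that it is finite exactly when a Poincar\'e inequality holds (Theorem \ref{thm:td}). We also give the closed-form comparison between $P$ and $P^{(\lambda)}$ that \cite{HM} lacked. A two-server example shows that the ratio can be infinite under a stabilizing policy with exponential tails (Theorem \ref{thm:counter}).

\smallskip\noindent\textbf{Performance of TD Learning in Heavy Traffic:} For MaxWeight, back-pressure, join-the-shortest-queue (JSQ) and their weighted and softmax versions, we prove $\kappa_\lambda\asymp 1+\sqrt{1-\lambda}/\epsilon$ (Theorem \ref{thm:network}). A guarantee uniform in the load and the features therefore holds exactly when $1-\lambda=\mathcal O(\epsilon^2)$. We then give a critic that needs $\mathcal O(\epsilon^{-2}\delta^{-2})$ transitions for relative estimation error $\delta$, and show that this order is optimal (Theorem \ref{thm:sample}).

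\section{Related Work}
\noindent\textbf{TD Learning:} Approximation bounds for TD go back to Tsitsiklis and Van Roy \cite{TVR97,TVR99}. Sharper bounds for a given feature space, and the view of TD as an oblique projection, appear in \cite{YB,Scherrer,MPW}. Our formula for $\kappa_\lambda$ is an elementary consequence of that view, and equals the secant of Gustafson's operator angle \cite{Gustafson}. Finite-time average-reward bounds \cite{Zhang,HM,Tian} are stated in terms of a condition number of the problem. Recent papers use Poincar\'e inequalities and spectral gaps to establish stability of the mean TD dynamics, for finite chains \cite{Sakha} and for non-reversible chains on general spaces \cite{Lamperski}. We know of no earlier determination of the approximation ratio on a non-reversible queueing network.

\smallskip\noindent\textbf{Curvature and Concentration:} Milman \cite{Milman} proved that under non-negative curvature, weak concentration implies isoperimetry and a spectral gap. Following questions of Erbar and Fathi \cite{EF}, M\"unch \cite{Munch} proved a discrete version for finite reversible chains with non-negative Ollivier curvature. That is the closest precedent for Theorem \ref{thm:main}. For finite non-reversible chains with non-negative curvature, M\"unch and Salez \cite{MS} proved a diffusive total variation estimate and bounded an averaged mixing time. Our Lemma \ref{lem:tv} is a variant of their estimate. Averaged mixing does not control sets of tiny mass, which are the obstacle on an infinite space. Lemma \ref{lem:expand} supplies this control. The step from expansion and overlap to conductance follows Lov\'asz and Simonovits \cite{LS}. Without reversibility, even exponential decay in $L^2$ need not give a Poincar\'e inequality of the same order \cite{EL}, so we prove both.

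\smallskip\noindent\textbf{Queueing Networks:} MaxWeight is due to Tassiulas and Ephremides \cite{TE}. Its heavy-traffic moments are well understood through drift arguments \cite{ES,MagS}. Sharifnassab, Tsitsiklis and Golestani \cite{STG} bounded the distance from a MaxWeight path to its fluid path by the cumulative fluctuation of the arrivals. We need to compare two paths with the same, arbitrarily fluctuating, arrivals. Spectral gaps are known for Jackson networks, which have a product-form distribution \cite{Lorek}. For JSQ with two servers at load $\rho$, Ma and Maguluri \cite{MaM} proved a total variation bound $\mathcal O((1-\rho)^{-3}/t)$. The run length $\epsilon^{-2}\delta^{-2}$ is familiar from estimating the mean of a single queue \cite{Whitt}.

\section{Problem Setting and Main Result}\label{sec:main}
Let $\cS$ be the countable vertex set of a connected undirected graph with graph distance $d$. Consider the chain
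\[
S_{k+1}=F(S_k,\omega_k),
\]
where the $\omega_k$ are i.i.d. Write $P$ for its kernel and $S_k^s$ for the path started at $s$, all paths using the same noise. We suppose that there is a stationary distribution $\mu$, and throughout we exclude the trivial case where $\mu$ is a point mass. Transient states are allowed.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, let $L_0^2$ be the subspace of mean-zero functions, and let $\|P^k\|_0$ be the operator norm on $L^2_0$. Define
\[
\cE(f)=\langle f,(I-P)f\rangle=\tfrac12\E_\mu\big[(f(S_1)-f(S_0))^2\big],\qquad
\nu=\inf_{f\in L_0^2\setminus\{0\}}\frac{\cE(f)}{\|f\|^2}.
\]
The chain satisfies a \emph{Poincar\'e inequality} if $\nu>0$. Finally, let
\[
\sigma^2=\sup\{\Var_\mu(f): f\text{ is bounded and $1$-Lipschitz for }d\}.
\]

\begin{assumption}[Bounded jumps]\label{as:jump}
For every $s$, $d(s,F(s,\omega_0))\le1$ a.s.
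\end{assumption}
\begin{assumption}[Bounded sensitivity]\label{as:sens}
There is an integer $M\ge1$ such that, whenever $d(s,s')=1$, we have $d(S_k^s,S_k^{s'})\le M$ for all $k\geq 0$ a.s.
\end{assumption}
\begin{assumption}[Local overlap]\label{as:overlap}
There are an integer $m\ge1$ and $p\in(0,1/2]$ such that, whenever $d(s,s')\le M$, we have $\|P^m(s,\cdot)-P^m(s',\cdot)\|_{\TV}\le1-p$.
\end{assumption}
\begin{remark}
None of the assumptions involves $\mu$. The first only asks that the graph contain every transition. The second allows coupled paths to move apart and does not ask them to meet.
\end{remark}

\subsection{Poincar\'e Inequality}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:jump}--\ref{as:overlap}, $P^k(s,\cdot)\to\mu$ in total variation for every $s$, and $\sigma<\infty$. Moreover, with $C_0=10^6$, the following hold.
\begin{enumerate}[(a)]
\item $\displaystyle 2\sigma^2\le\frac1\nu\le\frac{C_0m^3}{p^2}\,(1+\sigma^2)$.
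\item For all $k\ge0$, $\displaystyle\|P^k\|_0\le2\exp\Big(-\frac{pk}{C_0m(1+\sigma^2)}\Big)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:main}.
\begin{remark}
For any state $s_0$ we have $\sigma^2\le\E_\mu[d(S_0,s_0)^2]$. In a queueing network $m$ and $p$ stay fixed as the load approaches capacity, so the load enters only through this second moment.
\end{remark}

\subsection{A stable queueing system with no Poincar\'e inequality}\label{sec:counter}
A drift condition cannot replace Assumption \ref{as:sens}. Consider two queues $q=(q_1,q_2)$. In each slot exactly one of four events occurs: an arrival (probability $0.3$), a potential service at queue $1$ or at queue $2$ (probability $0.2$ each), or nothing. An arrival joins the shorter queue, with ties sent to queue $1$. The only exception is that it joins the longer queue when, for some $j\ge1$,
\begin{equation}\label{eq:exception}
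\min(q_1,q_2)=4^j-1\quad\text{and}\quad 4^j\le\max(q_1,q_2)<4^j+2^j .
\end{equation}

\begin{theorem}\label{thm:counter}
This chain is irreducible and aperiodic, and has the following properties.
\begin{enumerate}[(a)]
\item With $W(q)=\|q\|_2$, we have $PW\le W-1/40$ outside a finite set. The chain is geometrically ergodic, and $\mu(e^{\eta W})<\infty$ for small $\eta>0$. The value function of the cost $q_1+q_2$ has finite moments of all orders.
\item $\nu=0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:counter}. The policy differs from JSQ only at states where the queues are nearly equal, in the sense that $|q_1-q_2|\le\sqrt{\max(q_1,q_2)}$.

\section{Policy Evaluation on Infinite State Spaces}\label{sec:td}
In this section $P$ is any kernel on a countable space that is irreducible on the support of its stationary distribution $\mu$. Fix a reward $\cR$ with mean $\bar r=\mu(\cR)$, and suppose that the Bellman equation
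\[
(I-P)V^*=\cR-\bar r
\]
has a solution $V^*\in L_0^2\setminus\{0\}$. When $\nu>0$, this holds for every non-constant $\cR\in L^2(\mu)$. For $\lambda\in[0,1)$, let
\[
P^{(\lambda)}=(1-\lambda)\sum_{j\ge0}\lambda^jP^{j+1},\qquad L_\lambda=I-P^{(\lambda)},\qquad
\nu_\lambda=\inf_{f\in L_0^2\setminus\{0\}}\frac{\langle f,L_\lambda f\rangle}{\|f\|^2}.
\]
Thus $\nu_0=\nu$, and $\nu_\lambda$ is the mixing factor of \cite{HM}.

Given finitely many features in $L^2(\mu)$, let $\cH\subset L^2_0$ be the span of their centered versions. Up to an additive constant, the TD$(\lambda)$ fixed point \cite{TVR99,HM} is the element $V_\lambda\in\cH$ with
\begin{equation}\label{eq:galerkin}
\langle h,L_\lambda(V^*-V_\lambda)\rangle=0\quad\text{for all }h\in\cH .
\end{equation}
It exists and is unique because $\langle h,L_\lambda h\rangle\ge(1-\lambda)\cE(h)>0$ for $h\neq0$. The \emph{approximation ratio} $\kappa_\lambda\in[1,\infty]$ is the least constant such that, for every choice of features,
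\[
\|V^*-V_\lambda\|\le\kappa_\lambda\min_{h\in\cH}\|V^*-h\| .
\]

\begin{theorem}\label{thm:td}
Let $\beta=\sup\{1-P(s,s):\mu(s)>0\}$. For every $\lambda\in[0,1)$, the following hold.
\begin{enumerate}[(a)]
\item $\displaystyle\kappa_\lambda=\sup_{f\in L_0^2\setminus\{0\}}\frac{\|f\|\,\|L_\lambda f\|}{\langle f,L_\lambda f\rangle}$. This value is approached with two features, each equal to $V^*$ plus a bounded function.
\item $\displaystyle\frac{\nu}{1-\lambda+\lambda\nu}\le\nu_\lambda\le\frac{1+\lambda}{(1-\lambda)^2}\,\nu$.
\item $\displaystyle\frac15\sqrt{\frac{\beta}{\nu_\lambda}}\le\kappa_\lambda\le\sqrt{1+\frac{2(1-\lambda)}{\nu}}$.
\end{enumerate}
In particular, $\kappa_\lambda<\infty$ if and only if $\nu>0$.
\end{theorem}
The proof is in Appendix \ref{app:td}.
\begin{remark}
The lower bound in (b) is the expression obtained in \cite{HM} for reversible chains, with the absolute spectral gap replaced by $\nu$. It holds for all chains. The theorem also shows that the mixing assumption of \cite{HM} is necessary for a guarantee that is uniform over features.
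\end{remark}
\begin{remark}
By (a), $\kappa_\lambda$ does not depend on the reward. For the system of Section \ref{sec:counter} with cost $q_1+q_2$, the ratio is therefore unbounded for every $\lambda<1$, already with two features that have moments of all orders.
\end{remark}

\section{Application to Queueing Networks}\label{sec:net}
Consider $n$ queues with state $q\in\Z_+^n$. Slot $k$ brings an uncontrolled net input $a_k\in\Z^n$ and a non-empty menu $\cV_k\subset\Z^n$ of controlled moves. The pairs $(a_k,\cV_k)$ are i.i.d., and all their vectors have $\ell_\infty$-norm at most an integer $\bar b\geq 1$. Fix weights $w_i>0$ and write $(x,y)_w=\sum_iw_ix_iy_i$. The network evolves by
\begin{equation}\label{eq:network}
v_k\in\operatorname*{arg\,min}_{v\in\cV_k}\big\{(S_k,v)_w+\xi_k(v)\big\},\qquad S_{k+1}=(S_k+a_k+v_k)^+ .
\end{equation}
The perturbations $\xi_k(\cdot)$ are i.i.d.\ over time and independent of the inputs and menus, with $\E\max_v|\xi_k(v)|\le\bar\xi$. Ties are broken by a fixed, possibly randomized, rule that looks only at $(S_k,\cV_k,\xi_k)$.

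Taking $\xi_k=0$ gives MaxWeight. Taking the $-\xi_k(v)$ to be independent Gumbel variables gives the softmax policy, which picks $v$ with probability proportional to $e^{-(S_k,v)_w}$. The \emph{slack} of the network is
\begin{equation}\label{eq:slack}
\epsilon=-\max_{\gamma\ge0,\ \|\gamma\|_2=1}\ \E\Big[\gamma^Ta_0+\min_{v\in\cV_0}\gamma^Tv\Big].
\end{equation}
For a switch, this is the distance from the arrival rate vector to the outer boundary of the capacity region.

\begin{assumption}\label{as:net}
We have $\epsilon>0$, and one of the following holds for some $p_0>0$.
\begin{enumerate}[(i)]
\item There are a menu $\cV^\circ$, an integer $\ell\ge1$ at least as large as its $\ell_\infty$-diameter, and $b^\circ\in\Z^n$, such that $\PP(a_0=b,\cV_0=\cV^\circ)\ge p_0$ for all $b\in b^\circ+\{0,\dots,\ell\}^n$.
\item $\PP(a_0=0,\cV_0=\{0\})\ge p_0$, and for each $i$ there is $b\in\{e_i,-e_i\}$ with $\PP(a_0=b,\cV_0=\{0\})\ge p_0$.
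\end{enumerate}
\end{assumption}
\begin{remark}
Case (i) with $\ell=1$ covers the input-queued switch. Its menu consists of the negated matchings, and we need independent bounded arrivals that take the values $0$ and $1$ with positive probability. Case (ii) covers continuous-time models, uniformized with an idle event. For JSQ and power-of-$d$ routing with heterogeneous servers, an arrival offers the menu $\{e_i:i\text{ is sampled}\}$. For back-pressure, an available link $(i,j)$ offers $\{0,e_j-e_i\}$, and we need external arrivals or departures at every node. No resource pooling condition is imposed.
\end{remark}
From here on, $c$, $C$, $\epsilon_0$ and the constants in $\asymp$ are positive and depend only on $(n,\bar b,w,\bar\xi,p_0)$. The values of $c$ and $C$ may change from line to line.

\subsection{Properties of the network}
Let $\gamma$ attain the maximum in \eqref{eq:slack}, and call $f_\gamma(q)=\gamma^Tq$ the workload.
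\begin{proposition}\label{prop:net}
Under Assumption \ref{as:net}, the chain \eqref{eq:network} has the following properties.
\begin{enumerate}[(a)]
\item Assumptions \ref{as:jump}--\ref{as:overlap} hold for $d(q,q')=\lceil\|q-q'\|_\infty/(2\bar b)\rceil$, with $M,m,1/p\le C$.
\item There is a unique stationary distribution $\mu$, and $\E_\mu\|S_0\|_2^4\le C\epsilon^{-4}$.
\item $Pf_\gamma\ge f_\gamma-\epsilon$. If $\epsilon\le\epsilon_0$, then $\mu(f_\gamma\ge jc/\epsilon)\ge c^j$ for all integers $j\ge1$.
\end{enumerate}
\end{proposition}
The proofs for this section are in Appendix \ref{app:net}.

\subsection{Approximation error of TD$(\lambda)$}
\begin{theorem}\label{thm:network}
Under Assumption \ref{as:net}, the following hold for all $\lambda\in[0,1)$.
\begin{enumerate}[(a)]
\item At every load,
\[
\nu\ge c\epsilon^2,\qquad\|P^k\|_0\le2e^{-c\epsilon^2k},\qquad\kappa_\lambda^2\le1+C\,\frac{1-\lambda}{\epsilon^2}.
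\]
\item If $\epsilon\le\epsilon_0$, then
\[
\nu_\lambda\asymp\min\Big\{1,\frac{\epsilon^2}{1-\lambda}\Big\},\qquad\kappa_\lambda\asymp1+\frac{\sqrt{1-\lambda}}{\epsilon}.
\]
\end{enumerate}
\end{theorem}
\begin{remark}
For fixed $\lambda$, the ratio grows like the mean queue length. It stays bounded exactly when the memory $1/(1-\lambda)$ of the eligibility trace is at least of order $\epsilon^{-2}$. The lower bound concerns the worst choice of features, and particular features can do better.
\end{remark}

\subsection{Finite sample bounds}
Now let $\cR(q)=\sum_iq_i$. We obtain a long memory by running the projected TD$(0)$ recursion of \cite{HM} on blocks of $T$ slots. Choose $T$ and $\hat r$ with
\begin{equation}\label{eq:tuning}
\|P^T\|_0\le\tfrac12,\qquad\mu(\cR^4)\le\hat r^4 ,
\end{equation}
where $P^T$ is the $T$-step kernel. By Proposition \ref{prop:net} and Theorem \ref{thm:network}, we may take $T\asymp\epsilon^{-2}$ and $\hat r\asymp\epsilon^{-1}$. Only the order of $\epsilon$ has to be known. Let the feature vector $\psi$ be scaled so that
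\[
\operatorname{Cov}_\mu(\psi)\succeq I,\qquad\mu(\|\psi\|_2^4)\le K^4 .
\]
Put $\psi_k=\psi(S_{kT})$, $R_k=\frac1T\sum_{t=kT}^{(k+1)T-1}\cR(S_t)$ and $\alpha_k=4/(k+2)$. Starting from $x_0=0$, update $x_k=(r_k,\theta_k)$ by
\begin{equation}\label{eq:critic}
x_{k+1}=\Pi\left(x_k+\alpha_k\begin{bmatrix}2K^2(R_k-r_k)\\ \psi_k\big(R_k-r_k+(\psi_{k+1}-\psi_k)\cdot\theta_k\big)\end{bmatrix}\right),
\end{equation}
where $\Pi$ projects onto the Euclidean ball of radius $3\hat r$. After $N=kT$ slots, the output is $\hat V=T\,\psi\cdot\theta_k$.

\begin{theorem}\label{thm:sample}
Suppose that $S_0\sim\mu$.
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:net}, let $\epsilon\le\epsilon_0$, and let $T\asymp\epsilon^{-2}$ and $\hat r\asymp\epsilon^{-1}$ satisfy \eqref{eq:tuning}. Then for every $N=kT$ with $k\geq1$,
\[
\E\big[\Var_\mu(\hat V-V^*)\big]\le\frac83\min_\theta\Var_\mu(\psi\cdot\theta-V^*)+\frac{CK^6}{\epsilon^2N}\Var_\mu(V^*).
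\]
\item Let $\epsilon\le1/8$ and $N\ge\epsilon^{-2}$. Consider one queue whose input is $1$ with probability $1/4$, $-1$ with probability $1/4+\epsilon'$, and $0$ otherwise. Every estimator $\hat V$ based on $S_0,\dots,S_N$ satisfies, for some $\epsilon'\in[\epsilon,2\epsilon]$,
\[
\E\big[\Var_\mu(\hat V-V^*)\big]\ge\frac{c}{\epsilon^2N}\Var_\mu(V^*).
\]
\end{enumerate}
\end{theorem}
\begin{remark}
In (b), a single feature proportional to $\epsilon^2(q^2+q)$ has $K=\mathcal O(1)$ and no approximation error. The two bounds therefore match in $\epsilon$ and $N$. We do not claim that the dependence on $K$ is optimal.
\end{remark}
\begin{remark}
From a fixed state $s$ with $\mu(s)>0$, we have $\|P^t(s,\cdot)-\mu\|_{\TV}\le\mu(s)^{-1/2}\|P^t\|_0$. Since the iterates are bounded, (a) remains valid after discarding the first $\mathcal O(\epsilon^{-2}\log(k/\mu(s)))$ slots.
\end{remark}

\section{Conclusion}
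Average-reward TD$(\lambda)$ has an approximation guarantee for all features exactly when the chain satisfies a Poincar\'e inequality. Stability alone does not provide this inequality, but stability together with bounded sensitivity and local overlap does. For MaxWeight-type networks, this gives the exact order of the approximation ratio and the optimal dependence of the sample complexity on the load.

Two questions remain open. Our constants depend on the number of queues through the perceptron cycling theorem, and we have not shown that this dependence can be made polynomial. Also, an unrestricted actor may leave the class \eqref{eq:network}. In view of Theorem \ref{thm:counter}, it would be useful to find larger policy classes on which a Poincar\'e inequality persists.

\appendix
\section{Proof of the Main Theorem \ref{thm:main}}\label{app:main}
\textbf{An adapted metric.} Write $s\approx s'$ if $d(S_k^s,S_k^{s'})\le M$ for all $k\ge0$ a.s. Let $\rho$ be the distance in the graph whose edges are the distinct pairs $s\approx s'$. Assumption \ref{as:sens} gives $\rho\le d$, and taking $k=0$ shows that $\rho(s,s')=1$ implies $d(s,s')\le M$.

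Suppose that $s\approx s'$ and that $(S_1^s,S_1^{s'})=(y,y')$ with positive probability. The later noise is independent of $\omega_0$, so $y\approx y'$. As there are only countably many pairs,
\begin{equation}\label{eq:nonexp}
F(\cdot,\omega_0)\text{ is a.s.\ $1$-Lipschitz for }\rho .
\end{equation}

\noindent\textbf{The scale of $\mu$.} Let $r$ be the least positive integer such that any two sets of mass at least $1/4$ are within $d$-distance $r$. It is finite, because a finite set of mass greater than $3/4$ meets all such sets. If $A$ and $B$ have mass at least $1/4$ and $d(A,B)=j$, then $\min\{d(\cdot,A),j\}$ has variance at least $\mu(A)\mu(B)j^2\geq j^2/16$. Hence
\begin{equation}\label{eq:r}
r^2\le\max\{1,16\sigma^2\}.
\end{equation}
For $A\subset\cS$, write $A^r=\{s:\rho(s,A)\le r\}$.

\begin{lemma}\label{lem:tv}
For all $s,s'$ and $t\ge1$, we have $\|P^{mt}(s,\cdot)-P^{mt}(s',\cdot)\|_{\TV}\le\rho(s,s')\sqrt{2/(pt)}$. Consequently, $P^k(s,\cdot)\to\mu$ in total variation for every $s$.
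\end{lemma}
\begin{proof}
Let $u_t(j)$ be the supremum of the left side over pairs with $\rho(s,s')\le j$. Let $\Gamma$ be the law of the random map $G:s\mapsto S_m^s$. Fix a pair with $1\le\rho(s,s')\le j$, and let $z$ be the neighbor of $s'$ on a $\rho$-geodesic to $s$. Since $d(z,s')\le M$, there are numbers $0\le o(y)\le\min\{P^m(z,y),P^m(s',y)\}$ with sum $p$. Define a measure on pairs of maps by
\[
\chi=\sum_yo(y)\ \Gamma(\,\cdot\mid G(z)=y)\otimes\Gamma(\,\cdot\mid G(s')=y),
\]
and let $\chi'$ be its image under exchange of the two coordinates. The two marginals of $(\chi+\chi')/2$ are equal and are dominated by $\Gamma$. Adding mass $1-p$ on the diagonal therefore gives a coupling $(G,G')$ of $\Gamma$ with itself. By \eqref{eq:nonexp}:
\begin{itemize}
\item under $\chi$, $G(z)=G'(s')$, so $\rho(G(s),G'(s'))\le j-1$;
\item under $\chi'$, $G(s')=G'(z)$, so $\rho(G(s),G'(s'))\le\rho(G(s),G(s'))+\rho(G'(z),G'(s'))\le j+1$;
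\item on the diagonal, $\rho(G(s),G'(s'))\le j$.
\end{itemize}
Convexity of total variation gives, for $j\ge1$,
\[
u_{t+1}(j)\le\tfrac p2u_t(j-1)+\tfrac p2u_t(j+1)+(1-p)u_t(j),
\]
while $u_t(0)=0$ and $u_0\le1$. Let $Y_t$ be the walk from $0$ with steps $\pm1$ of probability $p/2$ each and step $0$ otherwise. The function $\E\sgn(j+Y_t)=\PP(-j<Y_t\le j)$ satisfies this recursion with equality, vanishes at $j=0$, and equals $1$ for $t=0$ and $j\geq 1$. So it dominates $u_t(j)$. By Fourier inversion and $p\le1/2$,
\[
u_t(j)\le\frac{2j}{2\pi}\int_{-\pi}^\pi(1-p+p\cos\vartheta)^t\,d\vartheta\le\frac j\pi\int_{\mathbb R}e^{-2pt\vartheta^2/\pi^2}d\vartheta=j\sqrt{\frac{\pi}{2pt}}\le j\sqrt{\frac2{pt}} .
\]
For the last claim, average over $s'\sim\mu$, use dominated convergence, and recall that the distance to $\mu$ is non-increasing in time.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:expand}
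If $\mu(A)\le1/2$, then $\mu(A^r)\ge\frac32\mu(A)$.
\end{lemma}
\begin{proof}
Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, with natural filtration $\cF_k$. Set $A_0=A$, $B_0=A^r$ and
\[
A_{k+1}=\{s:P(s,A_k)\ge U_{k+1}\},\qquad B_{k+1}=\{s:P(s,B_k)\ge U_{k+1}\}.
\]
Since $\mu P=\mu$, both $\mu(A_k)$ and $\mu(B_k)$ are bounded martingales.

\emph{Step 1: $A_k^r\subset B_k$ and $A_{k+1}\subset B_k$ for all $k$.} Suppose that $A_k^r\subset B_k$ and $\rho(s,s')\le r$. By \eqref{eq:nonexp}, $F(s,\omega)\in A_k$ implies $F(s',\omega)\in B_k$ for almost every $\omega$. Thus $P(s',B_k)\ge P(s,A_k)$, which gives $A_{k+1}^r\subset B_{k+1}$. The first inclusion follows by induction. Every $s\in A_{k+1}$ has $P(s,A_k)>0$, so $\rho(s,A_k)\le1$ by Assumption \ref{as:jump}. This gives the second inclusion.

\emph{Step 2: $\lim_k\mu(A_k)\in\{0,1\}$ a.s.} Let $\|\cdot\|_1$ be the norm of $L^1(\mu)$ and let $g=P\one_{A_k}$. Integrating over $U_{k+1}$ gives
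\[
\E\big[\|\one_{A_{k+1}}-g\|_1\mid\cF_k\big]=2\mu\big(g(1-g)\big)=2\,\E\big[(1-2U_{k+1})\big(\mu(A_{k+1})-\mu(A_k)\big)\mid\cF_k\big].
\]
The martingale converges in $L^1$, so $\E\|\one_{A_{k+1}}-P\one_{A_k}\|_1\to0$. As $P$ contracts $L^1(\mu)$, it follows that $\E\|\one_{A_{k+j}}-P^j\one_{A_k}\|_1\to0$ for each fixed $j$. Moreover,
\[
\|P^j\one_{A_k}-\mu(A_k)\|_1\le\eta_j:=\sum_s\mu(s)\|P^j(s,\cdot)-\mu\|_{\TV}.
\]
The $L^1$-distance from an indicator $\one_D$ to any constant is at least $\min\{\mu(D),1-\mu(D)\}$. Therefore $\limsup_k\E\min\{\mu(A_k),1-\mu(A_k)\}\le\eta_j$ for every $j$. By Lemma \ref{lem:tv}, $\eta_j\to0$.

\emph{Step 3: optional stopping.} Let $\tau=\inf\{k:\mu(B_k)>1/2\}$ and $Z_k=\mu(B_k)-\frac32\mu(A_k)$, with $Z_\infty=\lim_kZ_k$.

On $\{\tau=\infty\}$ we have $\mu(A_k)\le1/2$ for all $k$. Step 2 gives $\mu(A_k)\to0$, so $Z_\infty\ge0$.

On $\{\tau<\infty\}$ we have $\mu(A_\tau)\le1/2<\mu(B_\tau)$. The first inequality is the hypothesis if $\tau=0$, and follows from $A_\tau\subset B_{\tau-1}$ otherwise. By Step 1 and $\rho\le d$, the sets $A_\tau$ and $B_\tau^c$ are at $d$-distance greater than $r$. So one of them has mass less than $1/4$. In either case
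\[
\mu(B_\tau)-\mu(A_\tau)\ge\tfrac14\ge\tfrac12\mu(A_\tau).
\]
Hence $Z_\tau\ge0$ a.s., and $Z_0=\E Z_\tau\ge0$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $T_0=m\lceil8r^2/p\rceil$. Then $\|P^{T_0}\|_0^2\le1-1/450$.
\end{lemma}
\begin{proof}
We use Cheeger's inequality \cite{LawlerSokal}: if a kernel $R$ is reversible for $\mu$ and $\langle\one_A,R\one_{A^c}\rangle\ge\Phi\min\{\mu(A),\mu(A^c)\}$ for all $A$, then $\langle f,(I-R)f\rangle\ge\frac12\Phi^2\|f\|^2$ on $L_0^2$. We apply it to $R=(P^{T_0})^*P^{T_0}$, where the star denotes the adjoint in $L^2(\mu)$. Since $\langle f,Rf\rangle=\|P^{T_0}f\|^2$, it suffices to verify the hypothesis with $\Phi=1/15$.

Fix $A$, and put $g=P^{T_0}\one_A$ and $Q=\langle\one_A,R\one_{A^c}\rangle=\mu(g(1-g))$. Partition $\cS$ into $D_1=\{g>3/4\}$, $D_2=\{g<1/4\}$ and the remainder $D_3$. By Lemma \ref{lem:tv}, $\rho(s,s')\le r$ implies $|g(s)-g(s')|\le1/2$. Hence $D_i^r\setminus D_i\subset D_3$ for $i=1,2$. Lemma \ref{lem:expand}, applied to whichever of $D_1,D_2$ has smaller mass, gives
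\[
\min\{\mu(D_1),\mu(D_2)\}\le2\mu(D_3)\le\tfrac{32}3Q,
\]
because $g(1-g)\geq 3/16$ on $D_3$. Outside $D_1$ we have $g\le4g(1-g)$, so $\mu(A)=\mu(g)\le\mu(D_1)+4Q$. In the same way, $\mu(A^c)\le\mu(D_2)+4Q$. Thus $\min\{\mu(A),\mu(A^c)\}\le15Q$.
\end{proof}

\begin{lemma}\label{lem:energy}
For all $f\in L^2(\mu)$ and $k\ge0$, we have $\cE(P^kf)\le(4m^2/p)\,\cE(f)$.
\end{lemma}
\begin{proof}
Take a stationary step $(S_0,S_1)$. Drive both of its endpoints for $k$ steps with a common fresh noise sequence, and call the result $(Y,Y')$. Both $Y$ and $Y'$ have law $\mu$, and $d(Y,Y')\le M$. By Jensen's inequality, $2\cE(P^kf)\le\E(f(Y)-f(Y'))^2$.

Let $e(y)=\sum_zP^m(y,z)(f(z)-f(y))^2$. By Cauchy--Schwarz along a stationary path, $\mu(e)\le2m^2\cE(f)$. When $d(y,y')\le M$, Assumption \ref{as:overlap} gives
\[
p\,(f(y)-f(y'))^2\le\sum_z\min\{P^m(y,z),P^m(y',z)\}\,(f(y)-f(y'))^2\le2e(y)+2e(y').
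\]
Taking expectations, $2\cE(P^kf)\le4\mu(e)/p\le8m^2\cE(f)/p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For every $g\in L^2(\mu)$,
\[
\|g\|^2-\|Pg\|^2=\E_\mu\big[\Var(g(S_1)\mid S_0)\big]\le2\cE(g).
\]
For $f\in L_0^2$, Lemmas \ref{lem:contract} and \ref{lem:energy} now give
\[
\frac{\|f\|^2}{450}\le\|f\|^2-\|P^{T_0}f\|^2\le2\sum_{k<T_0}\cE(P^kf)\le\frac{8m^2T_0}{p}\,\cE(f).
\]
So $1/\nu\le3600\,m^2T_0/p<\infty$. A $1$-Lipschitz function has $\cE(f)\le1/2$ by Assumption \ref{as:jump}. Hence $2\sigma^2\le1/\nu$, and $\sigma$ is finite. By \eqref{eq:r}, $T_0\le9mr^2/p\le144\,m(1+\sigma^2)/p$, which proves (a). Part (b) follows from
\[
\|P^k\|_0\le(1-1/450)^{\lfloor k/T_0\rfloor/2}\le2e^{-k/(900T_0)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
From any state, a run of arrivals sends both queues to infinity, and services then reach any prescribed state. So the chain is irreducible. It is aperiodic because of the idle event.

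(a) The queue that an arrival joins has length at most $(q_1+q_2+\sqrt W)/2$. Hence
\[
PW^2-W^2\le0.3\,(q_1+q_2+\sqrt W)-0.4\,(q_1+q_2)+1\le-0.1\,W+0.3\sqrt W+1 .
\]
Since $PW-W\le(PW^2-W^2)/(2W)$, the drift bound follows. One step changes $W$ by at most $1$, so for $0<\eta<1/40$ we have $Pe^{\eta W}\le(1-\eta/40+\eta^2)e^{\eta W}$ outside a finite set.

By the geometric ergodic theorem \cite[Chapters 15 and 16]{MT}, $\mu(e^{\eta W})<\infty$ and $|P^kg-\mu(g)|\le C_\eta\varrho_\eta^ke^{\eta W}$ whenever $|g|\le e^{\eta W}$, for some $\varrho_\eta<1$. Thus $V^*=\sum_k(P^k\cR-\bar r)$ is $\mathcal O(e^{\eta W})$ for every small $\eta$, and has moments of all orders.

(b) Let $A_j=\{\min(q_1,q_2)\ge4^j\}$. By \eqref{eq:exception}, the chain can enter $A_j$ only at a state with $\min(q_1,q_2)=4^j$ and $\max(q_1,q_2)\ge4^j+2^j$. At the start of each of the next $2^j$ slots, the same queue is strictly shorter and its length is below $4^{j+1}-1$. During these slots, it therefore receives every arrival as long as the chain is in $A_j$. It moves up with probability $0.3$ and down with probability $0.2$, and such a walk never falls below its starting point with probability $1/3$.

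Decompose the event $\{S_0\in A_j\}$ for the two-sided stationary chain by the time of the last entrance. This gives
\[
\mu(A_j)\ge\tfrac13\,2^j\,\PP_\mu(S_0\notin A_j,S_1\in A_j)=\tfrac13\,2^j\,\cE(\one_{A_j}).
\]
Since $0<\mu(A_j)\to0$, we obtain $\nu\le3\cdot2^{-j}/(1-\mu(A_j))\to0$.\qed

\section{Proof of Theorem \ref{thm:td}}\label{app:td}
(a) Let $f=V^*-V_\lambda$. For any $h\in\cH$, \eqref{eq:galerkin} gives
\begin{equation}\label{eq:cea}
\langle f,L_\lambda f\rangle=\langle V^*-h,L_\lambda f\rangle\le\|V^*-h\|\,\|L_\lambda f\| .
\end{equation}
So $\kappa_\lambda$ is at most the stated supremum.

Conversely, let $f\in L_0^2$ be bounded, with $b:=\langle V^*,L_\lambda f\rangle\ne0$. Such $f$ are dense in $L^2_0$, because the continuous functional $\langle V^*,L_\lambda\,\cdot\,\rangle$ does not vanish at $V^*$. Take the features
\[
\psi_1=V^*-\frac{b}{\langle f,L_\lambda f\rangle}\,f,\qquad\psi_2=V^*-\frac{b}{\|L_\lambda f\|^2}\,L_\lambda f .
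\]
Both are orthogonal to $L_\lambda f$, so $V_\lambda=\psi_1$ solves \eqref{eq:galerkin}. Then
\[
\frac{\|V^*-V_\lambda\|}{\|V^*-\psi_2\|}=\frac{\|f\|\,\|L_\lambda f\|}{\langle f,L_\lambda f\rangle}.
\]
The right side is continuous on $L_0^2\setminus\{0\}$, which proves (a).

(b) Write $L=I-P$. The operator $I-\lambda P$ is a bijection of $L_0^2$, and $L_\lambda(I-\lambda P)=L$. So the non-zero $f\in L_0^2$ are parametrized by the non-zero $g\in L_0^2$ through
\[
f=(1-\lambda)g+\lambda Lg,\qquad L_\lambda f=Lg .
\]
Put $x=\|g\|^2$, $y=\cE(g)$, $z=\|Lg\|^2$ and $t=y/x$. Cauchy--Schwarz gives $z\ge ty$, and $\|Pg\|\le\|g\|$ gives $z\le2y$. We have
\[
\langle f,L_\lambda f\rangle=(1-\lambda)y+\lambda z,\qquad\langle f,g\rangle=(1-\lambda)x+\lambda y\le\langle f,L_\lambda f\rangle/t .
\]
Also $\|f\|^2=(1-\lambda)\langle f,g\rangle+\lambda\langle f,L_\lambda f\rangle$, which is at least $(1-\lambda)^2x$. Therefore
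\begin{equation}\label{eq:rayleigh}
\frac{t}{1-\lambda+\lambda t}\le\frac{\langle f,L_\lambda f\rangle}{\|f\|^2}\le\frac{1+\lambda}{(1-\lambda)^2}\,t .
\end{equation}
Both bounds increase with $t$, and $\inf_gt=\nu$.

(c) The Gram determinant of $f$ and $Lg$ is $(1-\lambda)^2(xz-y^2)$. The number $(1-\lambda)y+\lambda z$ is at least $(1-\lambda)y$ and at least $z/2$. Hence
\[
\frac{\|f\|^2\|L_\lambda f\|^2}{\langle f,L_\lambda f\rangle^2}=1+\frac{(1-\lambda)^2(xz-y^2)}{((1-\lambda)y+\lambda z)^2}\le1+\frac{2(1-\lambda)}{t},
\]
which gives the upper bound.

For the lower bound, take $g=\one_{\{s\}}-\mu(s)$ with $\mu(s)>0$. Then $t\ge1-P(s,s)$, so \eqref{eq:rayleigh} yields a unit vector $f_1\in L^2_0$ with $b_1:=\langle f_1,L_\lambda f_1\rangle\ge1-P(s,s)$. Let $f_0\in L_0^2$ be any unit vector, and put $b_0=\langle f_0,L_\lambda f_0\rangle$ and $\eta=\sqrt{b_0/b_1}$. It suffices to show that $1/\eta\le5\kappa_\lambda$, and we may assume that $\eta<1$.

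The quadratic form of $L_\lambda$ is non-negative, so $f_\pm=f_0\pm\eta f_1$ satisfy $\langle f_\pm,L_\lambda f_\pm\rangle\le4b_0$. Also $\|f_\pm\|\ge1-\eta$. For one of the two signs, $\|L_\lambda f_\pm\|\ge\eta\|L_\lambda f_1\|\ge\eta b_1$. By (a), $\kappa_\lambda\ge(1-\eta)/(4\eta)$, and so $1/\eta\le4\kappa_\lambda+1\le5\kappa_\lambda$.

The final assertion follows from (b), (c) and $\beta>0$.\qed

\section{Proofs of the results in Section \ref{sec:net}}\label{app:net}
\subsection{Proof of Proposition \ref{prop:net}}
We use the perceptron cycling theorem of Block and Levin \cite{BL}.
\begin{lemma}[\cite{BL}]\label{lem:perceptron}
For each finite subset $\mathcal U$ of a Euclidean space, there is $M_{\mathcal U}<\infty$ with the following property. Suppose that $\delta_{k+1}=\delta_k+u_k$, where each $u_k\in\mathcal U$ has non-positive inner product with $\delta_k$. Then $|\delta_k|\le|\delta_0|+M_{\mathcal U}$ for all $k$.
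\end{lemma}

(a) The function $d$ is the graph distance on $\Z^n_+$ when states within $\ell_\infty$-distance $2\bar b$ are adjacent. Assumption \ref{as:jump} is immediate.

\emph{Sensitivity.} Run one slot from $q$ and $q'$ with the same noise, and let $v,v'$ be the selected moves. Adding the two optimality inequalities in \eqref{eq:network} cancels the perturbations and gives
\begin{equation}\label{eq:monotone}
(q-q',v-v')_w\le0 .
\end{equation}
Put $y=q+a+v$ and $y'=q'+a+v'$. The new states are $y+y^-$ and $y'+(y')^-$. Since $t\mapsto t^-=\max\{-t,0\}$ is non-increasing,
\[
\big(y-y',\,y^--(y')^-\big)_w\le0 .
\]
Thus in each slot the difference of the two networks makes two updates of the kind in Lemma \ref{lem:perceptron}, for the inner product $(\cdot,\cdot)_w$ and $\mathcal U=\{-2\bar b,\dots,2\bar b\}^n$. Assumption \ref{as:sens} follows, with $M$ depending only on $(n,\bar b,w)$.

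\emph{Overlap.} Let $p_1=p_0(2\bar b+1)^{-2n}$. We claim that for $\delta=q-q'\ne0$ there are states $z,z'$ with
\begin{equation}\label{eq:steer}
P(q,z)\ge p_1,\qquad P(q',z')\ge p_1,\qquad\|z-z'\|_1\le\|\delta\|_1-1 .
\end{equation}

In case (ii), assume by symmetry that $\delta_i>0$ for some $i$. Give the input $-e_i$ to $q$ or the input $e_i$ to $q'$, whichever is available, and give the idle event to the other copy.

In case (i), apply the policy at $q$ and $q'$ to the menu $\cV^\circ$, with the same randomization. Some pair of selections $(v,v')$ has probability at least $|\cV^\circ|^{-2}$. Let $u=v-v'$. By \eqref{eq:monotone}, there is an index $i$ with $\delta_i\ne0$ and $\delta_iu_i\le0$. All entries of $-u-\sgn(\delta_i)e_i$ then lie in $[-\ell,\ell]$. So this vector equals $b-b'$ for two points $b,b'$ of the cube in Assumption \ref{as:net}, and
\[
(q+b+v)-(q'+b'+v')=\delta-\sgn(\delta_i)e_i .
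\]
Taking positive parts does not increase the $\ell_1$-distance. Given the menu, the selection is independent of the input. This proves \eqref{eq:steer}.

If $d(q,q')\le M$, then $\|\delta\|_1\le m:=2\bar bnM$. Iterating \eqref{eq:steer} until the states agree gives Assumption \ref{as:overlap} with $p=p_1^m$.

(b) Let $W(q)=(q,q)_w^{1/2}$. The selected move satisfies $(q,v_0)_w\le\min_{v\in\cV_0}(q,v)_w+2\max_v|\xi_0(v)|$. Using \eqref{eq:slack} in the direction $(w_iq_i)_i$, we get
\[
PW^2\le W^2-c\epsilon W+C .
\]
One step changes $W$ by at most $C$. A second-order expansion of $t\mapsto t^{5/2}$ at $t=W^2$, followed by Young's inequality and $\epsilon\le 2\bar b\sqrt n$, gives
\[
PW^5\le W^5-c\epsilon W^4+C(1+W^3)\le W^5-\tfrac c2\epsilon W^4+C\epsilon^{-3}.
\]
Summing along the chain started at $0$ gives $\frac1t\sum_{k<t}\E W^4(S_k)\le C\epsilon^{-4}$ for all $t$. The time-averaged laws are therefore tight. Any limit point is stationary, and satisfies the same bound by Fatou's lemma. Uniqueness follows from Theorem \ref{thm:main}.

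(c) Let $\Delta_k=\gamma^T(a_k+v_k)$. Since $\gamma\ge0$, we have $f_\gamma(S_{k+1})\ge f_\gamma(S_k)+\Delta_k$. By \eqref{eq:slack}, $\E[\Delta_k\mid S_k]\ge-\epsilon$. This proves the first claim.

Choose $i$ with $\gamma_i^2\ge1/n$. In both cases of Assumption \ref{as:net}, two inputs differing by $e_i$ occur together with the same menu, each with probability at least $p_0$. The selection has the same law for both, so $\Var(\Delta_k\mid S_k)\ge p_0/(2n)$.

From any initial state, the martingale $Z_t=\sum_{k<t}(\Delta_k-\E[\Delta_k\mid S_k])$ thus has $\E Z_t^2\ge ct$. Its increments are bounded, so $\E Z_t^4\le Ct^2$. H\"older's inequality gives $\E Z_t^+=\frac12\E|Z_t|\ge c\sqrt t$. By the Paley--Zygmund inequality, there is a constant $c_1>0$ with $\PP(Z_t\ge c_1\sqrt t)\ge c_1$ for all $t\ge1$.

Let $\epsilon\le\epsilon_0:=c_1/2$ and $t=\lfloor c_1^2/(4\epsilon^2)\rfloor$. From any state, with probability at least $c_1$, the workload increases over $t$ slots by at least
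\[
c_1\sqrt t-\epsilon t\ge\tfrac{c_1}2\sqrt t\ge c/\epsilon .
\]
Apply this to $j$ consecutive blocks of the stationary chain, and use $f_\gamma\ge0$.\qed

\subsection{Proof of Theorem \ref{thm:network}}
Proposition \ref{prop:net}(b) gives $1+\sigma^2\le C\epsilon^{-2}$. The convergence in Theorem \ref{thm:main} makes the chain irreducible on the support of $\mu$. Part (a) now follows from Theorems \ref{thm:main} and \ref{thm:td}(c). The lower bound on $\nu_\lambda$ in (b) follows from Theorem \ref{thm:td}(b).

Let $\epsilon\le\epsilon_0$. We have $\mu(f_\gamma)\le C_1/\epsilon$ for a constant $C_1$. Hence $\mu(f_\gamma\le2C_1/\epsilon)\ge1/2$, while $\mu(f_\gamma\ge3C_1/\epsilon)\ge c$ by Proposition \ref{prop:net}(c). It follows that $\Var_\mu(f_\gamma)\ge c\epsilon^{-2}$.

From $P^kf_\gamma\ge f_\gamma-k\epsilon$ we get $L_\lambda f_\gamma\le\epsilon/(1-\lambda)$ pointwise. Since $f_\gamma\ge0$,
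\[
\langle f_\gamma,L_\lambda f_\gamma\rangle\le\frac{\epsilon\,\mu(f_\gamma)}{1-\lambda}\le\frac{C_1}{1-\lambda}.
\]
Centering $f_\gamma$ does not change the left side, so $\nu_\lambda\le C\epsilon^2/(1-\lambda)$. Also $\nu_\lambda\le2$ for every chain. This proves the estimate for $\nu_\lambda$.

By Proposition \ref{prop:net}(c), the support of $\mu$ contains a state with some $q_i>2\bar b$. At that state, for any selected move, two inputs differing by $e_i$ lead to different next states. So $\beta\ge p_0$, and Theorem \ref{thm:td}(c) gives $\kappa_\lambda\ge c\sqrt{1-\lambda}/\epsilon$. Together with $\kappa_\lambda\ge1$ and (a), this proves (b).\qed

\subsection{Proof of Theorem \ref{thm:sample}}
(a) \emph{The fixed point.} Let $L=I-P^T$. For $f\in L_0^2$ we have $\|Lf-f\|\le\|f\|/2$. Therefore
\begin{equation}\label{eq:block}
\langle f,Lf\rangle\ge\tfrac12\|f\|^2,\qquad2\langle f,Lf\rangle\ge\|Lf\|^2+\tfrac34\|f\|^2\ge\sqrt3\,\|f\|\,\|Lf\| .
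\end{equation}
Since $\E[R_k-\bar r\mid S_{kT}]=LV^*(S_{kT})/T$, the mean update in \eqref{eq:critic} vanishes at $x^*=(\bar r,\theta^*)$, where $\theta^*$ is the unique solution of $\langle\psi,L(V^*-T\psi\cdot\theta^*)\rangle=0$. The argument in \eqref{eq:cea}, with \eqref{eq:block}, gives
\begin{equation}\label{eq:bias}
\Var_\mu(T\psi\cdot\theta^*-V^*)\le\tfrac43\min_\theta\Var_\mu(\psi\cdot\theta-V^*).
\end{equation}
Let $h$ be the centered version of $\psi\cdot\theta^*$. Then $\frac12\|h\|^2\le\langle h,Lh\rangle=\langle h,LV^*/T\rangle\le\hat r\|h\|$. So $\|\theta^*\|_2\le\|h\|\le2\hat r$, and $x^*$ lies in the projection ball.

\emph{The iterates.} We use the Poisson equation argument of \cite{HM}, with constants controlled by \eqref{eq:tuning}. Write the bracket in \eqref{eq:critic} as $J_k\tilde x_k$, where $\tilde x=(x,\hat r)$ and
\[
J_k=\begin{bmatrix}-2K^2&0&2K^2R_k/\hat r\\-\psi_k&\psi_k(\psi_{k+1}-\psi_k)^\top&\psi_kR_k/\hat r\end{bmatrix}.
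\]
The sequence $J_k$ is stationary. Since $K\geq1$, its Frobenius norm satisfies $\E\|J_k\|_F^2\le CK^4$. Let $\bar J=\E J_k$. For $x-x^*=(y,\vartheta)$, \eqref{eq:block} gives
\[
-(x-x^*)\cdot\bar J\tilde x\ge2K^2y^2-K|y|\,\|\vartheta\|_2+\tfrac12\|\vartheta\|_2^2\ge\tfrac14\|x-x^*\|_2^2 .
\]

Let $\cF_k=\sigma(S_t:t\le kT)$ and $H_k=\sum_{j\ge k}\E[J_j-\bar J\mid\cF_k]$. By \eqref{eq:tuning}, the series converges in $L^2$ and $\E\|H_k\|_F^2\le CK^4$. Moreover,
\[
\E[J_k-\bar J\mid\cF_k]=H_k-\E[H_{k+1}\mid\cF_k].
\]
Put $\zeta_k=\E[(x_k-x^*)\cdot H_k\tilde x_k]$, so that $|\zeta_k|\le CK^2\hat r^2$. On the ball, the map $x\mapsto(x-x^*)\cdot H_{k+1}\tilde x$ has Lipschitz constant at most $C\hat r\|H_{k+1}\|_F$. Also $\|x_{k+1}-x_k\|_2\le C\alpha_k\hat r\|J_k\|_F$. By Cauchy--Schwarz,
\[
\E\big[(x_k-x^*)\cdot(J_k-\bar J)\tilde x_k\big]\le\zeta_k-\zeta_{k+1}+C\alpha_kK^4\hat r^2 .
\]
As $\Pi$ is non-expansive, $u_k=\E\|x_k-x^*\|_2^2$ satisfies
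\[
u_{k+1}\le(1-\alpha_k/2)u_k+2\alpha_k(\zeta_k-\zeta_{k+1})+C\alpha_k^2K^4\hat r^2 .
\]
Multiply by $(k+1)(k+2)$ and sum. Since $1-\alpha_k/2=k/(k+2)$, we obtain
\[
k(k+1)u_k\le8\Big(\sum_{j<k}\zeta_j-k\zeta_k\Big)+CkK^4\hat r^2\le CkK^4\hat r^2 .
\]
Consequently,
\begin{equation}\label{eq:est}
\E\big[\Var_\mu(\hat V-T\psi\cdot\theta^*)\big]\le T^2K^2u_k\le\frac{CK^6T^3\hat r^2}{N}\le\frac{CK^6}{\epsilon^8N}.
\end{equation}

\emph{The size of $V^*$.} Let $t=\lceil\epsilon^{-2}\rceil$. Since $\cR\ge f_\gamma$, we have $P^j\cR\ge f_\gamma-1/\epsilon$ for $j<t$. On the set $\{f_\gamma\ge\bar r+2/\epsilon\}$ it follows that
\[
V^*-P^tV^*=\sum_{j<t}(P^j\cR-\bar r)\ge\epsilon^{-3}.
\]
This set has mass at least $c$, by $\bar r\le C/\epsilon$ and Proposition \ref{prop:net}(c). As $\|V^*-P^tV^*\|\le2\|V^*\|$, we get $\Var_\mu(V^*)\ge c\epsilon^{-6}$. Combining this with \eqref{eq:bias}, \eqref{eq:est} and $\Var(f+g)\le2\Var(f)+2\Var(g)$ proves (a).

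(b) Index the queues by their slack $e$. The stationary law is $\mu_e(q)=4e(1+4e)^{-q-1}$, with mean $1/(4e)$. For $\phi(q)=q^2+q$ we have $P\phi-\phi=\frac12-2eq$ at every $q\ge0$. So the value function is $V_e=\phi/(2e)$ up to a constant. The moments of the geometric law give $\Var_{\mu_e}(\phi)\asymp e^{-4}$ for $e\le1/4$.

Compare $e=\epsilon$ with $e'=\epsilon+\eta$, where $\eta=1/(8\sqrt N)\le\epsilon/8$. We have $\mu_{e'}\le(e'/e)\mu_e$ pointwise, so $\Var_{\mu_{e'}}\le2\Var_{\mu_e}$. Hence for every function $V$,
\[
\frac{\Var_{\mu_e}(V-V_e)}{\Var_{\mu_e}(V_e)}+\frac{\Var_{\mu_{e'}}(V-V_{e'})}{\Var_{\mu_{e'}}(V_{e'})}\ge c\epsilon^6\Var_{\mu_{e'}}(V_e-V_{e'})\ge\frac{c\eta^2}{\epsilon^2}\geq\frac{c}{\epsilon^2N}.
\]
The relative entropy of $\mu_{e'}$ with respect to $\mu_e$ is at most $\log(e'/e)\le1/8$. That of each input is at most its $\chi^2$-divergence, which is at most $8\eta^2$. The two laws of the trajectory thus have relative entropy at most $1/4$. By Pinsker's inequality, their minimum has mass at least $1/2$. Integrate the last display, with $V=\hat V$, against this minimum. The two relative risks then sum to at least $c/(\epsilon^2N)$, which proves (b).\qed

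\end{document}
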